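\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\In}{\mathbb{I}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Mean}{\mathrm{Mean}}
\newcommand{\Tail}{\mathrm{Tail}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ind}{\hspace{\algorithmicindent}}
\allowdisplaybreaks

\title{The Price of Confidence in the Lexicographic Multiarmed Bandit}
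\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the best high-probability guarantee on priority-based regret in the lexicographic multiarmed bandit. The result covers any number of arms and objectives, and any set of objectives in which the optimal expected reward is known in advance. With $A$ arms, $T\ge A$ rounds, $D\ge3$ objectives and no prior information, the smallest regret that can be guaranteed with probability $1-\delta$, for $\delta\le1/32$, is
\[
\tilde\Theta\Big(\min\Big\{(AT)^{2/3},\ (AT^2/\delta)^{1/3},\ T\,(A/T)^{1/(4-2^{3-D})}\Big\}\Big).
\]
Confidence is therefore almost free with up to three objectives. From four objectives on, its price is polynomial in $1/\delta$, until it reaches a ceiling whose exponent changes with every further objective. We also obtain the entire trade-off between expected and high-probability regret. It shows that, over a polynomial range, every policy with minimax expected regret has tails essentially as heavy as Markov's inequality allows. Finally, $\sqrt T$ regret is attainable exactly when the optimal expected reward is unknown in at most one objective. Otherwise, knowing it in the top objective does not change the rate, and knowing it in any other objective removes exactly one level from the hierarchy.
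\end{abstract}

\section{Introduction}\label{sec:intro}

Many sequential decisions are judged by criteria that are ranked rather than weighted. A treatment plan, for instance, must first control a tumor and only then spare healthy tissue. H\"uy\"uk and Tekin \cite{HT19} modeled such tasks as the lexicographic multiarmed bandit (Lex-MAB). Each of $A$ arms has an unknown vector of $D$ expected rewards, and arms are compared in the first objective in which they differ. The \emph{priority-based regret} charges each selected arm its gap to the optimal arm in that objective.

The difficulty is that the charge depends on exact ties, which no amount of data can confirm. This is called the identifiability problem in \cite{HT19}. That work shows that the regret is bounded in time if the optimal expected reward is known in every objective, and that $\tilde O(T^{2/3})$ regret can be guaranteed with high probability if it is known in none. It ends by asking whether the Lex-MAB is fundamentally harder than the scalar bandit, and what can be done with prior information on only some objectives. The journal version \cite{HT21} adds an $\Omega(T^{2/3})$ lower bound. These results do not say whether a long list of priorities is harder to learn than a short one, how the difficulty grows with $A$, or which prior information is worth having.

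We answer all three questions in the minimax sense. Let $\cU$ be the set of objectives in which the optimal expected reward is unknown. If $|\cU|\le1$, the problem is as easy as the scalar bandit. Otherwise its difficulty depends on $D$ and $\cU$ only through
\begin{equation}\label{eq:beta}
d:=|\cU\setminus\{1\}|,\qquad \beta:=\max\{0,\,1-2^{2-d}\}.
\end{equation}
For $\eps\ge(A/T)^{1/3}$, a learner whose expected regret is at most $\eps T$ on every instance must suffer, on some instance and with probability more than $\delta$, regret of order
\begin{equation}\label{eq:M}
\frac{A}{\eps^2}\,M(\eps),\qquad\text{where}\quad M(\eps):=\min\{A,\ 1/\delta,\ \eps^{-\beta}\}.
\end{equation}
We give algorithms that attain this trade-off up to logarithmic factors. Balancing \eqref{eq:M} against $\eps T$ yields the minimax high-probability regret, which is displayed in Table \ref{tbl:rates}.

\begin{table}[t]
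\caption{Minimax priority-based regret at confidence $1-1/T$, up to logarithmic factors.}
\label{tbl:rates}
\smallskip
\centering
\begin{tabular}{lll}
\toprule
\textbf{Unknown objectives} & \textbf{Prior-free case} & \textbf{Regret}\\
\midrule
$|\cU|\le1$ & $D=1$ & $\sqrt{AT}$\\
$|\cU|\ge2$ and $d\le2$ & $D=2,3$ & $A^{1/3}T^{2/3}$\\
$d=3$ & $D=4$ & $\min\{(AT)^{2/3},A^{2/7}T^{5/7}\}$\\
$d=4$ & $D=5$ & $\min\{(AT)^{2/3},A^{4/15}T^{11/15}\}$\\
$d\ge2+\log_2\log_2T$ & $D\ge3+\log_2\log_2T$ & $\min\{(AT)^{2/3},A^{1/4}T^{3/4}\}$\\
\bottomrule
\end{tabular}
\end{table}

The behavior from four objectives on has no counterpart in the scalar bandit, where the minimax expected and high-probability regrets agree up to logarithms. In the Lex-MAB, a learner can keep its expected regret small by separating the arms with random thresholds. Deciding on which side of a threshold the nearby arms lie takes many samples. These samples are cheap unless the threshold happens to fall next to the optimal arm, and because of the identifiability problem the learner cannot notice when this has happened. Our lower bound shows that every policy faces this risk. Our upper bound shows how far it can be diluted by repeatedly redrawing thresholds that are only partially resolved.

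Section \ref{sec:related} reviews earlier work and Section \ref{sec:problem} fixes the model. Section \ref{sec:results} presents two algorithms, the lower bound and the resulting minimax rates. Section \ref{sec:conc} concludes. The appendix treats the case $|\cU|\le1$ and contains all proofs.

\section{Related Work}\label{sec:related}

Tekin and Turgay \cite{TT18} study contextual bandits with two ordered objectives. The model and the regret used here come from \cite{HT19}. Theorem 3 of that paper gives its algorithm PF-LEX a high-probability bound of $\tilde O(AT^{2/3})$, and the bound of the journal version \cite{HT21} is quoted in \cite{X24} as $\tilde O((AT)^{2/3})$. Together with the $\Omega(T^{2/3})$ lower bound of \cite{HT21}, these are the best gap-free results we know of for unrestricted instances. We show that, at high confidence, $(AT)^{2/3}$ is optimal when $D\ge4$ and $T\ge A^8$. We improve on it polynomially when $D\le3$ or when $A$ is large.

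A later line of work \cite{X24,X25,X25b,X26} bounds the regret in each objective separately, under an assumed bound on how much can be gained in a lower objective per unit lost in higher ones. We make no such assumption, and in general that notion of regret is then linear (Remark \ref{rmk:pf}). Knowledge of the optimal expected reward is studied in \cite{BPR13,GMS19} for one objective, and in \cite{HT19,HT21} for all objectives at once. We know of no earlier treatment of a general subset of objectives.

For scalar bandits, Fan and Glynn \cite{FG21} show that policies with optimal \emph{instance-dependent} regret have heavy tails. Simchi-Levi, Zheng and Zhu \cite{SZZ23} characterize the trade-off between expected regret and tail risk, and show that \emph{worst-case} optimality is compatible with light tails. This compatibility is what fails in the Lex-MAB. Minimax quantiles in statistical estimation are studied in \cite{MVS24}.

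Several of our tools have precedents. Random thresholds are used in replicable learning \cite{ILPS22,EKK23}. The choice of window in Algorithm \ref{alg:rt} is the region-growing argument of \cite{Aw85}. The lower bound is built on a preference cycle of the kind Tversky \cite{Tv69} exhibited for lexicographic semiorders. The square-root recursion behind the exponent $2^{2-d}$ resembles the minimax grid of batched bandits \cite{PRCS16}, although here it runs over objectives and the learner's adaptivity is unrestricted.

\section{Problem Formulation}\label{sec:problem}

\textbf{System Model:}
There are $A\ge2$ arms $\cA=[A]$, $D$ objectives and a known horizon $T\ge A$. Arm $a$ has an expected reward vector $\bm\mu_a\in[0,1]^D$. In round $t$ the learner, which may randomize, selects an arm $a(t)$ and observes $\bm\mu_{a(t)}$ plus noise. The noise is drawn afresh from a distribution that depends only on the arm. Its coordinates have mean zero and are 1-sub-Gaussian, and they may be dependent.

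\textbf{Lexicographic Optimality:}
Let $*$ be an arm whose expected reward vector is lexicographically largest, with objective 1 having the highest priority. Put $\Delta_a^i:=\mu_*^i-\mu_a^i$. Let $\cS_*^i$ be the set of arms whose expected reward vector first differs from $\bm\mu_*$ in objective $i$. The \emph{loss} of arm $a$ is $\ell(a):=\Delta_a^i$ if $a\in\cS_*^i$, and $\ell(a):=0$ if $\bm\mu_a=\bm\mu_*$. Thus $0\le\ell(a)\le1$.

\textbf{Types of Prior Knowledge:}
A set $\cU\subseteq[D]$ is fixed, and the learner is told $\mu_*^i$ for every $i\notin\cU$. Cases 1 and 3 of \cite{HT19} correspond to $\cU=\emptyset$ and $\cU=[D]$. We define $d$, $\beta$ and $M(\eps)$ by \eqref{eq:beta} and \eqref{eq:M}.

\textbf{Regret Definitions:}
The priority-based regret in objective $i$ and its total are
\[
\Reg^i_{pb}(T):=\sum_{t=1}^T\Delta^i_{a(t)}\In\{a(t)\in\cS_*^i\},\qquad
\Reg(T):=\sum_{i=1}^D\Reg^i_{pb}(T)=\sum_{t=1}^T\ell(a(t)).
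\]
For a policy $\pi$, let $\Mean(\pi)$ be the supremum of $\Ex[\Reg(T)]$ over all instances. For $\delta\in(0,1/2]$, let
\[
\Tail_\delta(\pi):=\inf\{R>0:\ \Pr(\Reg(T)>R)\le\delta\text{ on every instance}\}.
\]
Our lower bounds remain valid, with the same proofs, if $\Reg(T)$ is replaced by $\max_i\Reg^i_{pb}(T)$. We write $\iota:=4\log(ADT/\delta)$, so $\iota\ge8$. The notation $O(\cdot)$ hides absolute constants, and a tilde additionally hides a fixed power of $\iota$.

\begin{remark}\label{rmk:pf}
The priority-free regret $\sum_t\Delta^i_{a(t)}$ of \cite{HT19} has no sublinear gap-free bound when $d\ge2$. Split the arms into two groups with expected rewards $(1,0)$ and $(0,1)$ in two objectives of $\cU\setminus\{1\}$. Let all other expected rewards be 1 and let the noise be standard Gaussian. With probability at least $1/2$, one particular group is selected at least $T/2$ times. Lowering that group by an undetectably small amount in objective 1 makes each of these selections cost 1 in one of the two objectives.
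\end{remark}

\section{Learning Algorithms and Regret Bounds}\label{sec:results}

The case $|\cU|\le1$ is settled by Theorem \ref{thm:easy} in the appendix. In this section we assume $|\cU|\ge2$, so that $d\ge1$.

\textbf{A Common Initialization:}
Both algorithms take $\delta$ and a tolerance $\eps\in[(A/T)^{1/3},1]$ as inputs. Note that $A/\eps^2\le\eps T$. For $k\ge0$, put
\[
\eta_k:=\eps4^{-k},\qquad n_k:=\lceil2\iota/\eta_k^2\rceil,\qquad J:=\min\{k:\eta_k\le T^{-1/2}\}.
\]
To \emph{measure arm $a$ at precision $k$} is to select it until it has been selected at least $n_k$ times in total. The result $\hat{\bm\mu}_a(k)$ is the average of its first $n_k$ reward vectors, with each coordinate clipped to $[0,1]$.

The learner first measures all arms at precision 0 and keeps the candidates
\[
\cC_0:=\Big\{a:\ \hat\mu_a^1(0)\ge\max_b\hat\mu_b^1(0)-2\eps,\ \ |\hat\mu_a^i(0)-\mu_*^i|\le\eps\ \text{ for all }i\notin\cU\Big\}.
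\]
If this set is empty, it takes $\cC_0=\cA$. From then on it looks only at the $d$ objectives in $\cU\setminus\{1\}$. We write $\bm\theta_a$ and $\hat{\bm\theta}_a(k)$ for the restrictions of $\bm\mu_a$ and $\hat{\bm\mu}_a(k)$ to these objectives, with coordinates numbered $1,\dots,d$ in order of priority. The initial estimates are denoted by $\bm x_a:=\hat{\bm\theta}_a(0)$.

Both algorithms run randomized \emph{trials}, which they may \emph{reject}. A rejection ends the trial and uses up one round, in which arm 1 is selected. This convention only serves to rule out loops in which no round passes.

\textbf{A Learning Algorithm with Exact Thresholds:}
\emph{Random Threshold Lexicographic Exploration and eXploitation} (RT-LEX) is given in Algorithm \ref{alg:rt}. For one coordinate after another, it draws a threshold slightly below the best remaining estimate and determines exactly which candidates lie above it. Arms that are tied in that coordinate are therefore never separated. The threshold is drawn from a window that holds no more arms than are certain to be discarded, and it is redrawn if too many arms turn out to lie close to it.

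\begin{algorithm}[t]
\caption{RT-LEX}\label{alg:rt}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} $\eps$, $\delta$, epoch length $H$
\STATE Run the initialization. Then start the following afresh every $H$ rounds, with $\cC\gets\cC_0$:
\STATE For each stage $i=1,\dots,d$:
\STATE \ind Let $y_i=\max_{a\in\cC}x_a^i$, and $q_h=|\{a\in\cC:x_a^i<y_i-3h\eps\}|$ for $h=0,1,\dots$
\STATE \ind Take the least $h$ with $q_h\le2q_{h+1}$, and let $W_i=q_h-q_{h+1}$
\STATE \ind Repeat the following trial until it ends without rejection:
\STATE \ind\ind Draw $\tau$ uniformly from $[y_i-(3h+2)\eps,\ y_i-(3h+1)\eps]$; set $\cV\gets\cC$, $\cC'\gets\emptyset$
\STATE \ind\ind For steps $k=0,1,\dots$, as long as $\cV\ne\emptyset$:
\STATE \ind\ind\ind Measure all arms in $\cV$ at precision $k$
\STATE \ind\ind\ind Move the arms with $\hat\theta_a^i(k)\ge\tau+\eta_k$ from $\cV$ to $\cC'$
\STATE \ind\ind\ind Delete the arms with $\hat\theta_a^i(k)<\tau-\eta_k$ from $\cV$
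\STATE \ind\ind\ind Reject if $|\cV|>8JW_i\eta_k/\eps$
\STATE \ind Set $\cC\gets\cC'$
\STATE Select any arm in $\cC$ for the rest of the epoch
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:rt}
When RT-LEX is run with $H=T$ or with $H=\lceil A/\eps^3\rceil$, we have $\Ex[\Reg(T)]=O(\iota^3\eps T)$. Moreover, with probability at least $1-\delta$,
\begin{align*}
\Reg(T)&=O\Big(\iota^4\Big(\eps T+\frac{A}{\eps^2}\min\{A,1/\delta\}\Big)\Big)&&\text{if }H=T,\\
\Reg(T)&=O\Big(\iota^4\Big(\eps T+\frac{A}{\eps^3}\Big)\Big)&&\text{if }H=\lceil A/\eps^3\rceil.
\end{align*}
\end{theorem}

These bounds depend on the number of objectives only through $\iota$. They match the first two terms of $M(\eps)$ for every $d$, and the third term when $d$ is large.

\textbf{A Learning Algorithm with Shifted Thresholds:}
For small $d$ it is wasteful to resolve the thresholds exactly. \emph{Shifted Threshold Lexicographic Exploration and eXploitation} (ST-LEX), given in Algorithm \ref{alg:st}, uses the parameters
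\[
w_i:=\eps^{2-2^{1-i}}\ \ (1\le i<d),\qquad w_d:=0,\qquad\Lambda:=32d^2J,\qquad H:=\lceil A/\eps^3\rceil.
\]
It encodes the thresholds in the first $i-1$ coordinates by a function $\varphi_{i-1}$, so that arm $a$ meets all of them when $\varphi_{i-1}(\bm\theta_a)\le0$. Stage $i$ maintains an incumbent $\hat a$, which is known to meet the thresholds. It also maintains a set $\cV$ of challengers, which look better than $\hat a$ in coordinate $i$ but lie too close to the boundary to be classified. The stage stops at resolution $w_i$, even if challengers remain.

The key step is that, before stage $i$, all earlier thresholds are lowered by a \emph{common} random shift of order $w_{i-1}$. The best value in coordinate $i$ among the arms that meet the thresholds is a bounded monotone function of this shift. The remaining challengers therefore typically beat the incumbent by only about $w_i/w_{i-1}$. The optimal arm is among them with probability about $w_i/\eps$. Our choice of $w_i$ makes the product of these two quantities equal to $\eps$.

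\begin{algorithm}[t]
\caption{ST-LEX}\label{alg:st}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} $\eps$, $\delta$
\STATE Run the initialization. Then repeat the following trial, which ends upon rejection or after $H$ rounds:
\STATE For each $i<d$, draw independently $\xi_i$ uniformly from $[\eps,2\eps]$ and $\sigma_i$ uniformly from $[0,w_i/(2d)]$
\STATE Set $\hat a\gets\argmax_{a\in\cC_0}x_a^1$, $\ y_1=x^1_{\hat a}$, $\ \varphi_0\equiv-\infty$
\STATE For each stage $i=2,\dots,d$:
\STATE \ind Define $\varphi_{i-1}(\bm v)=\max\{\varphi_{i-2}(\bm v),\ y_{i-1}-\xi_{i-1}-v^{i-1}\}-\sigma_{i-1}$; set $\cV\gets\cC_0$
\STATE \ind For steps $k=0,1,\dots$, as long as $\cV\ne\emptyset$ and $\eta_k\ge w_i$:
\STATE \ind\ind Measure all arms in $\cV$ at precision $k$
\STATE \ind\ind Set $\hat a\gets$ a maximizer of $x_a^i$ over $\{\hat a\}\cup\{a\in\cV:\varphi_{i-1}(\hat{\bm\theta}_a(k))\le-\eta_k\}$
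\STATE \ind\ind Set $\cV\gets\{a\in\cV:\varphi_{i-1}(\hat{\bm\theta}_a(k))\le2\eta_k,\ x_a^i>x^i_{\hat a}\}$
\STATE \ind\ind Reject if $|\cV|>\Lambda A\eta_k/\eps$ \hfill(size test)
\STATE \ind\ind Reject if $x_a^i-x^i_{\hat a}>\Lambda\eta_k/w_{i-1}$ for some $a\in\cV$ \hfill(gap test)
\STATE \ind Set $y_i=x^i_{\hat a}$
\STATE Select $\hat a$ for the rest of the trial
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:st}
When ST-LEX is run, we have $\Ex[\Reg(T)]=O(d^5\iota^3\eps T)$. Moreover, with probability at least $1-\delta$,
\[
\Reg(T)=O\Big(d^5\iota^5\Big(\eps T+\frac{A}{\eps^{2+\beta}}\Big)\Big).
\]
\end{theorem}

We need ST-LEX only for $d\le2+\log_2\log_2T$, so the factor $d^5$ is harmless.

\textbf{A Matching Lower Bound:}
The next theorem shows that no policy does substantially better. It is stated for a truncated expectation, so that it also applies to policies that come with a tail guarantee alone.

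\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $|\cU|\ge2$, $0<\delta\le1/32$, $0<\eps<1/32$ and $R>0$. Suppose that a policy satisfies
\[
\Pr(\Reg(T)>R)\le\delta\qquad\text{and}\qquad\Ex[\min\{\Reg(T),R\}]\le\eps T
\]
on every instance with standard Gaussian noise. Then
\[
R\ \ge\ \frac{c}{\log^2A}\cdot\frac{A}{\eps^2}\,M(\eps).
\]
\end{theorem}

The construction explains the role of four objectives. The arms are divided into about $M(\eps)$ tiers. Objective 1 selects, undetectably, which arms compete for optimality. Objective 2 separates consecutive tiers by a small amount. The middle objectives hold the digits of a counter that increases from tier to tier. Consequently, a tier is safe to play only after checking that no arm of the next tier ties with it in objective 2. The last objective makes this check expensive whenever the next tier is the optimal one.

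\textbf{Minimax Rates:}
Theorems \ref{thm:rt}--\ref{thm:lower} together give our main results.

\begin{corollary}[Trade-off between mean and tail]\label{cor:frontier}
Let $|\cU|\ge2$, $\delta\le1/32$ and $\eps\in[(A/T)^{1/3},1]$. Some policy $\pi$ has
\[
\Mean(\pi)=\tilde O(\eps T)\qquad\text{and}\qquad\Tail_\delta(\pi)=\tilde O\big(\eps T+AM(\eps)/\eps^2\big).
\]
If $\eps<1/32$, every policy with $\Mean(\pi)\le\eps T$ has $\Tail_\delta(\pi)=\tilde\Omega(AM(\eps)/\eps^2)$.
\end{corollary}

\begin{corollary}[Minimax regret]\label{cor:minimax}
Let $|\cU|\ge2$ and $\delta\le1/32$. Then
\[
\inf_\pi\Tail_\delta(\pi)=\tilde\Theta\Big(\min\Big\{(AT)^{2/3},\ (AT^2/\delta)^{1/3},\ T\,(A/T)^{1/(3+\beta)}\Big\}\Big),
\]
whereas $\inf_\pi\Mean(\pi)=\tilde\Theta(A^{1/3}T^{2/3})$.
\end{corollary}

\begin{remark}
Let $R_0:=A^{1/3}T^{2/3}$, and suppose that $\Mean(\pi)\le\kappa R_0<T/32$ for some $\kappa\ge1$. Theorem \ref{thm:lower} with $\eps=\kappa R_0/T$ gives, for all $\delta\le1/32$ simultaneously,
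\[
\Tail_\delta(\pi)\ge\frac{c\,R_0}{\kappa^3\log^2A}\min\big\{A,\ 1/\delta,\ (T/A)^{\beta/3}\big\}.
\]
Markov's inequality gives $\Tail_\delta(\pi)\le\kappa R_0/\delta$. Hence, when $d\ge3$, Markov's inequality is essentially tight over a polynomial range of $\delta$ for every policy with near-minimax expected regret.
\end{remark}

\section{Conclusion and Future Work}\label{sec:conc}

We characterized the attainable pairs of expected and high-probability regret in the Lex-MAB, for every subset of objectives with known optimal expected rewards. The depth of the priority order does not affect the minimax expected regret beyond the second objective, but it governs the tail through the exponent $\beta$. Several questions remain. We have not optimized the logarithmic factors, and since they include powers of $\log(1/\delta)$, our bounds do not describe exponentially small $\delta$. We have not treated near-optimal thresholds as prior information (Case 2 of \cite{HT19}). It would also be interesting to find the trade-off when each objective has its own regret budget.

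\appendix
\section{Appendix}

Throughout, we put $\delta_0:=(\delta/(ADT))^3$. Then $2ADTe^{-\iota}\le\delta_0$, $\ \delta_0\le\delta/4$ and $\delta_0T\le1$.

\subsection{Additional Theorems}

\begin{theorem}\label{thm:easy}
If $|\cU|\le1$ and $\delta\le1/32$, then $\inf_\pi\Mean(\pi)$ and $\inf_\pi\Tail_\delta(\pi)$ are both $\tilde\Theta(\sqrt{AT})$.
\end{theorem}

\begin{proof}
Select each arm once. Afterwards, let $N_a$ be the number of selections of arm $a$, let $\hat{\bm\mu}_a$ be its sample mean, and put $c_a:=\sqrt{2\iota/N_a}$. Call $a$ eligible if $|\hat\mu_a^i-\mu_*^i|\le c_a$ for all $i\notin\cU$. If $\cU=\{j\}$, select an eligible arm that maximizes $\hat\mu_a^j+c_a$. If $\cU=\emptyset$, select any eligible arm. If no arm is eligible, select arm 1.

With probability at least $1-2ADTe^{-\iota}\ge1-\delta_0$, we have $|\hat\mu_a^i-\mu_a^i|\le c_a$ for all arms, objectives and rounds. Then $*$ is always eligible, and the selected arm $a$ has $\Delta_a^i\le2c_a$ for every $i$. Summing over rounds gives $\Reg(T)\le A+4\sqrt{2\iota AT}$, which proves both upper bounds.

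The lower bound is the argument of \cite{ACFS02}, whose instances share their optimal reward vector. Let $\Delta:=\frac12\sqrt{A/T}$ and let the noise be standard Gaussian. In instance $b$, we set $\mu_b^1=\Delta$ and all other expected rewards to 0. Let $\Ex_0$ refer to the same policy run with all expected rewards equal to 0. By Pinsker's inequality, the final counts satisfy $\Ex_b[N_b]\le\Ex_0[N_b]+\frac{T\Delta}{2}\sqrt{\Ex_0[N_b]}$. Averaging over $b$ shows that $\Ex_b[N_b]\le T/A+T/4\le3T/4$ for some $b$. For this $b$ we get $\Pr_b(T-N_b>T/8)\ge1/7$, that is, $\Pr_b(\Reg(T)>\sqrt{AT}/16)\ge1/7$.
\end{proof}

\subsection{Preliminaries for the Upper Bounds}

We draw in advance an infinite i.i.d.\ sequence of reward vectors for each arm, independently of the learner's random draws, and call this the reward table. It determines all estimates $\hat{\bm\mu}_a(k)$. The definitions give
\[
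1\le J\le\min\{\iota,T\},\qquad n_J>T,\qquad n_0\le3\iota/\eps^2,\qquad n_{k+1}\le48\iota/\eta_k^2 .
\]
In particular, a measurement at precision $J$ may be started but is never completed. Let $\cG$ be the event that $\|\hat{\bm\mu}_a(k)-\bm\mu_a\|_\infty\le\eta_k$ for all $a$ and all $0\le k<J$. The sub-Gaussian tail bound gives $\Pr(\cG^c)\le2ADJe^{-\iota}\le\delta_0$. So $\cG^c$ adds at most 1 to the expected regret and at most $\delta/4$ to the failure probability.

\emph{In the proofs of Theorems \ref{thm:rt} and \ref{thm:st} we fix a reward table in $\cG$, so that only the learner's draws are random.} The initialization costs at most $An_0\le3\iota\eps T$. After it, measurements at precision 0 use no rounds.

For an arm with $\bm\theta_a\ne\bm\theta_*$, let $j(a)$ be the first coordinate in which the two vectors differ, and put $\ell'(a):=\theta_*^{j(a)}-\theta_a^{j(a)}$. Put $\ell'(a):=0$ for the other arms.

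\begin{lemma}\label{lem:init}
We have $*\in\cC_0$, and $\ell(a)\le\max\{4\eps,\ell'(a)\}$ for all $a\in\cC_0$.
\end{lemma}

\begin{proof}
The initial estimates are accurate to $\eps$, so $*\in\cC_0$. For the same reason, every $a\in\cC_0$ has $\Delta_a^1\le4\eps$ and $\Delta_a^i\le2\eps$ for $i\notin\cU$. If the first objective in which $\bm\mu_a$ differs from $\bm\mu_*$ is of neither kind, then $\ell(a)=\ell'(a)$.
\end{proof}

\begin{lemma}\label{lem:trials}
Consider a sequence of boundedly many trials, where the past determines whether another trial is started. Suppose that, given the past, each started trial is rejected with probability at most $1/2$ and has a cost $Z\in[0,z_{\max}]$ with mean at most $\bar z$. Suppose also that at most $N$ trials are not rejected. Then the total cost has mean at most $2N\bar z$. With probability at least $1-2e^{-\iota}$, it is at most $8(N+\iota)\bar z+\iota z_{\max}$.
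\end{lemma}

\begin{proof}
Let $\nu$ be the number of trials. The expected number of unrejected trials is at least $\Ex[\nu]/2$. Hence $\Ex[\nu]\le2N$, which gives the first claim.

Form a product with a factor $4/3$ for each rejected trial and a factor $2/3$ for each other trial. It is a supermartingale, so $\Ex[(4/3)^\nu]\le2^N$. Since $(4/3)^4>e$, Markov's inequality gives $\Pr(\nu>4(N+\iota))\le e^{-\iota}$. Next, $e^u\le1+2u$ on $[0,1]$, so the product of the factors $\exp((Z-2\bar z)/z_{\max})$ is also a supermartingale. The total cost therefore exceeds $2\nu\bar z+\iota z_{\max}$ with probability at most $e^{-\iota}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rt}}

We first study a single epoch, conditionally on everything that precedes it.

\textbf{Windows:}
Consider stage $i$ and the index $h$ chosen in it. If $h\ge1$, then $q_{h-1}\ge1$ and $A\ge q_0\ge2^{h-1}q_{h-1}$. Hence $h\le1+\log_2A\le\iota$. At step 0 of any trial, the arms with $x_a^i\ge y_i-3h\eps$ move to $\cC'$, which is thus nonempty. The $q_{h+1}$ arms with $x_a^i<y_i-3(h+1)\eps$ are deleted. So only the $W_i$ arms in between can remain in $\cV$. We have $W_i\le q_{h+1}$, and the $q_{h+1}$ deleted arms take no part in later stages of the epoch. Therefore
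\begin{equation}\label{eq:sumW}
\sum_iW_i\le A,
\end{equation}
where the sum runs over the stages that are reached. A stage with $W_i=0$ uses no rounds.

\textbf{Rejections:}
An arm that remains in $\cV$ after step $k$ satisfies $|\theta_a^i-\tau|\le2\eta_k$. For a fixed arm, this has probability at most $4\eta_k/\eps$. By Markov's inequality, the trial is rejected at step $k$ with probability at most $1/(2J)$. Only steps $k<J$ can be completed, so the trial is rejected with probability at most $1/2$. If it is completed without rejection, then $\cC'=\{a\in\cC:\theta_a^i\ge\tau\}$ exactly.

\textbf{Losses:}
Let $a$ be an arm selected for a measurement in stage $i$, or the arm selected after the last stage, in which case we put $i=d+1$. Suppose $\bm\theta_a\ne\bm\theta_*$ and let $j=j(a)$.

If $j\le i$, then $*$ meets the same thresholds as $a$ in the stages before $j$. Since $*\in\cC_0$, it follows that $*\in\cC$ at the start of stage $j$, and so $\theta_*^j\le y_j+\eps$. Also, $\theta_a^j$ is at least the threshold of stage $j$ minus $2\eps$, and so $\theta_a^j\ge y_j-(3\iota+4)\eps$. Lemma \ref{lem:init} now gives $\ell(a)\le4\iota\eps$. The same bound holds if $\bm\theta_a=\bm\theta_*$.

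If $j>i$, then $\theta_*^i=\theta_a^i$. If $a$ is being measured at precision $k+1$, it remained in $\cV$ after step $k$, and so $|\theta_*^i-\tau|\le2\eta_k$.

Consequently, the regret of a trial in a stage with $W_i\ge1$ exceeds $4\iota\eps$ per round by at most
\[
Z:=1+\sum_{k=0}^{J-1}\In\{|\theta_*^i-\tau|\le2\eta_k\}\Big\lfloor\frac{8JW_i\eta_k}{\eps}\Big\rfloor\frac{48\iota}{\eta_k^2},
\]
where the first term pays for a possible rejection. Each indicator has mean at most $4\eta_k/\eps$, so $\Ex[Z]=O(\iota^3W_i/\eps^2)$. The $k$th term vanishes unless $\eta_k\ge\eps/(8JW_i)$, and it is at most $384J\iota W_i/(\eps\eta_k)$. Summing the geometric series shows that $Z=O(\iota^3W_i^2/\eps^2)$ always.

Let $Y$ be the sum of these costs over the epoch. We apply Lemma \ref{lem:trials} with $N=1$ at the start of each stage with $W_i\ge1$. By \eqref{eq:sumW} there are at most $A$ such stages, and
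\begin{equation}\label{eq:Y}
\Ex[Y]=O(\iota^3A/\eps^2),\qquad Y=O(\iota^4A^2/\eps^2)\ \text{ with probability at least }1-2Ae^{-\iota}.
\end{equation}
The regret of the epoch is at most $4\iota\eps$ times its length, plus $\min\{Y,H\}$.

\textbf{Summing over Epochs:}
Suppose $H=T$, so there is a single epoch. The bound on the mean follows from \eqref{eq:Y}. By Markov's inequality, $Y=O(\iota^3A/(\delta\eps^2))$ with probability at least $1-\delta/2$. Together with \eqref{eq:Y} and $2Ae^{-\iota}\le\delta/4$, this gives the tail bound.

Suppose $H=\lceil A/\eps^3\rceil$. There are at most $N=\lceil T/H\rceil\le2\eps^3T/A$ epochs. We apply Lemma \ref{lem:trials} to the epochs, viewed as trials that are never rejected and have costs $\min\{Y,H\}$. Here $\bar z=O(\iota^3A/\eps^2)$ and $z_{\max}=H\le2A/\eps^3$. Both claims follow. \qed

\subsection{Proof of Theorem \ref{thm:st}}

If $d=1$, ST-LEX selects a maximizer of $x_a^1$ over $\cC_0$ in every round after the initialization. Its loss is at most $4\eps$ by Lemma \ref{lem:init}. We therefore assume $d\ge2$ and write $w:=w_{d-1}=\eps^{1+\beta}$. We have
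\begin{equation}\label{eq:w}
\eps=w_1\ge\dots\ge w_{d-1}=w,\qquad w_j^2=\eps^2w_{j-1}\quad(2\le j<d).
\end{equation}

Consider one trial. Imagine it run without the limits of $H$ and $T$ rounds, until it is rejected, completes stage $d$, or starts a measurement at precision $J$. The actual trial follows this run until it is cut off. Since the reward table is fixed, the run depends only on the draws $(\xi_i,\sigma_i)_{i<d}$. Set $y_j:=0$ if stage $j\ge2$ is not completed in the run. Then $y_j$ is a function of $(\xi_l,\sigma_l)_{l<j}$, and the functions
\begin{equation}\label{eq:phi}
\varphi_i(\bm v)=\max_{j\le i}\Big(y_j-\xi_j-v^j-\sum_{l=j}^i\sigma_l\Big),\qquad1\le i<d,
\end{equation}
are always defined. Each $\varphi_i$ is 1-Lipschitz in the maximum norm and depends only on $v^1,\dots,v^i$. Since $\sum_{l\ge j}\sigma_l\le w_j/2$, the recursive definition gives
\begin{equation}\label{eq:nest}
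\max\{\varphi_{j-1}(\bm v),\ y_j-\xi_j-v^j\}\le\varphi_i(\bm v)+w_j/2\qquad\text{for }1\le j\le i<d.
\end{equation}
In the $j$th term of \eqref{eq:phi}, $\xi_j$ is uniform on an interval of length $\eps$ and independent of the rest of the term. A union bound over $j$ gives, for every fixed $\bm v$ and $u>0$,
\begin{equation}\label{eq:anti}
\Pr(|\varphi_i(\bm v)|\le u)\le2du/\eps.
\end{equation}
Let $\cV_{i,k}$ and $\hat a_{i,k}$ be the values of $\cV$ and $\hat a$ after the updates in step $k$ of stage $i$.

\begin{lemma}\label{lem:inv}
Whenever these values are defined, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\varphi_{i-1}(\bm\theta_{\hat a_{i,k}})\le0$, and $x^i_{\hat a_{i,k}}$ is nondecreasing in $k$.
\item If $a\in\cV_{i,k}$, then $-2\eta_k<\varphi_{i-1}(\bm\theta_a)\le3\eta_k$.
\item If $a\in\cC_0\setminus\cV_{i,k}$ and $\varphi_{i-1}(\bm\theta_a)\le\eta_k$, then $x_a^i\le x^i_{\hat a_{i,k}}$.
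\end{enumerate}
\end{lemma}

\begin{proof}
We use throughout that $|\varphi_{i-1}(\hat{\bm\theta}_a(k))-\varphi_{i-1}(\bm\theta_a)|\le\eta_k$.

(i) At the start of stage $i$, the incumbent has $\varphi_{i-2}(\bm\theta_{\hat a})\le0$ by induction. It also has $y_{i-1}-\theta_{\hat a}^{i-1}\le\eps\le\xi_{i-1}$. Hence $\varphi_{i-1}(\bm\theta_{\hat a})\le0$. An arm that replaces it at step $k$ has $\varphi_{i-1}(\hat{\bm\theta}_a(k))\le-\eta_k$, so the inequality is preserved. Monotonicity is immediate from the update.

(ii) Since $x_a^i>x^i_{\hat a_{i,k}}$, arm $a$ was not eligible to become the incumbent at step $k$. Thus $-\eta_k<\varphi_{i-1}(\hat{\bm\theta}_a(k))\le2\eta_k$.

(iii) The arm left $\cV$ at some step $k'\le k$. At that step, $\varphi_{i-1}(\hat{\bm\theta}_a(k'))\le\eta_k+\eta_{k'}\le2\eta_{k'}$. So it left because $x_a^i\le x^i_{\hat a_{i,k'}}$, and (i) applies.
\end{proof}

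\begin{lemma}\label{lem:reject}
A trial is rejected with probability at most $1/2$.
\end{lemma}

\begin{proof}
Fix $i\in\{2,\dots,d\}$ and $k<J$. By Lemma \ref{lem:inv}(ii), $\cV_{i,k}$ is contained in $\{a:|\varphi_{i-1}(\bm\theta_a)|\le3\eta_k\}$. By \eqref{eq:anti}, this set has expected size at most $6dA\eta_k/\eps$. So the size test fails at $(i,k)$ with probability at most $6d/\Lambda$.

For the gap test, write $\sigma=\sigma_{i-1}$. The function $\psi:=\varphi_{i-1}+\sigma$ is independent of $\sigma$. Define
\[
F(u):=\max\big(\{0\}\cup\{x_a^i:\ a\in\cC_0,\ \psi(\bm\theta_a)\le u\}\big).
\]
This function is nondecreasing with values in $[0,1]$. By Lemma \ref{lem:inv}(ii), every $a\in\cV_{i,k}$ has $x_a^i\le F(\sigma+3\eta_k)$. An arm of $\cC_0$ with $\varphi_{i-1}(\bm\theta_a)\le-2\eta_k$ is not in $\cV_{i,k}$, again by (ii). Hence (iii) gives $x^i_{\hat a_{i,k}}\ge F(\sigma-2\eta_k)$. The tested difference is therefore at most $F(\sigma+3\eta_k)-F(\sigma-2\eta_k)$. Given $\psi$, the mean of this quantity is at most
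\[
\frac{2d}{w_{i-1}}\int_{\mathbb R}\big(F(u+3\eta_k)-F(u-2\eta_k)\big)\,\mathrm du\le\frac{10d\,\eta_k}{w_{i-1}}.
\]
So the gap test fails at $(i,k)$ with probability at most $10d/\Lambda$. A union bound over the at most $dJ$ pairs $(i,k)$ gives $16d^2J/\Lambda=1/2$.
\end{proof}

The losses in a trial are controlled by how close the optimal arm comes to a boundary. Put
\[
\rho:=\min_{1\le i<d}|\varphi_i(\bm\theta_*)|,\qquad
\Gamma:=\sum_{j=2}^{d-1}\frac{4\Lambda w_j}{w_{j-1}}\In\{\rho\le12w_j\},\qquad
\Gamma_k:=\In\{\rho\le6\eta_k\}\min\Big\{1,\frac{4\Lambda\eta_k}{w}\Big\}.
\]

\begin{lemma}\label{lem:loss}
The incumbent selected after stage $d$ has loss at most $7\eps+\Gamma$. An arm selected for a measurement at precision $k+1$ has loss at most $7\eps+\Gamma+\Gamma_k$.
\end{lemma}

\begin{proof}
Let $a$ be the arm in question. If it is the final incumbent, put $i=d$ and $u=0$. Otherwise let $i$ be the current stage and put $u=3\eta_k$; in this case $a\in\cV_{i,k}$. Either way, all tests performed so far have been passed, and Lemma \ref{lem:inv} gives $\varphi_{i-1}(\bm\theta_a)\le u\le3\eps$. By Lemma \ref{lem:init}, it suffices to bound $\ell'(a)$ when $\bm\theta_a\ne\bm\theta_*$. Let $j=j(a)$. Then $\varphi_l(\bm\theta_*)=\varphi_l(\bm\theta_a)$ for all $l<j$.

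\emph{Case 1: $j<i$.} Inequality \eqref{eq:nest}, applied to $\varphi_{i-1}$, gives
\[
\theta_a^j\ge y_j-\xi_j-u-w_j/2\ge y_j-6\eps,\qquad\varphi_{j-1}(\bm\theta_*)\le u+w_j/2.
\]
Hence $\ell'(a)\le7\eps+x_*^j-y_j$. If $j=1$, then $x_*^1\le y_1$ and we are done. Let $j\ge2$.

Suppose first that $\varphi_{j-1}(\bm\theta_*)\le w_j$. Let $k'$ be the last step of stage $j$, which exists because $\eta_0\ge w_j$. Then $\eta_{k'}\ge w_j$. If $*\notin\cV_{j,k'}$, Lemma \ref{lem:inv}(iii) gives $x_*^j\le y_j$. If $*\in\cV_{j,k'}$, the stage ended with challengers remaining, so $\eta_{k'}<4w_j$. Lemma \ref{lem:inv}(ii) then gives $\rho\le12w_j$, and the gap test gives $x_*^j-y_j\le4\Lambda w_j/w_{j-1}\le\Gamma$.

Suppose instead that $w_j<\varphi_{j-1}(\bm\theta_*)\le u+w_j/2$. Then $u>w_j/2>0$, so $a$ is being measured and $u=3\eta_k$. It follows that $\rho\le2u=6\eta_k$ and $\eta_k>w/6$. Thus $\Gamma_k=1$, and the claim is trivial.

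\emph{Case 2: $j\ge i$.} Now $\varphi_{i-1}(\bm\theta_*)=\varphi_{i-1}(\bm\theta_a)$. If $a$ is the final incumbent, then $j=d$ and $\varphi_{d-1}(\bm\theta_*)\le0$. Since $w_d=0$, stage $d$ ended with $\cV=\emptyset$. Lemma \ref{lem:inv}(iii) gives $x_*^d\le x_a^d$, so $\ell'(a)\le2\eps$.

Otherwise $a\in\cV_{i,k}$, and $\rho\le3\eta_k$ by Lemma \ref{lem:inv}(ii). If $i<d$ or $k=0$, then $\eta_k\ge w$ and $\Gamma_k=1$. There remains the case $i=j=d$ with $k\ge1$. Here $\varphi_{d-1}(\bm\theta_*)\le3\eta_k\le\eta_{k-1}$. We use Lemma \ref{lem:inv}(iii) if $*\notin\cV_{d,k-1}$, and the gap test of step $k-1$ otherwise. Both give
\[
x_*^d\le x^d_{\hat a_{d,k-1}}+\Lambda\eta_{k-1}/w\le x_a^d+4\Lambda\eta_k/w.
\]
Since also $\ell'(a)\le1$, we conclude that $\ell'(a)\le2\eps+\Gamma_k$.
\end{proof}

By the size test, each stage spends at most $(\Lambda A\eta_k/\eps)n_{k+1}\le48\iota\Lambda A/(\eps\eta_k)$ rounds on measurements at precision $k+1$. By Lemma \ref{lem:loss}, the regret of the trial therefore exceeds $7\eps$ per round by at most
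\[
Z:=1+H\Gamma+d\sum_{k=0}^{J-1}\frac{48\iota\Lambda A}{\eps\eta_k}\,\Gamma_k .
\]

To bound the mean of $Z$, note that \eqref{eq:anti} gives $\Pr(\rho\le u)\le2d^2u/\eps$. With \eqref{eq:w}, this yields
\[
\Ex[\Gamma]\le\sum_{j=2}^{d-1}\frac{96\Lambda d^2w_j^2}{\eps w_{j-1}}\le96\Lambda d^3\eps,\qquad\Ex[\Gamma_k]\le\frac{12d^2\eta_k}{\eps}.
\]
Since $H\le2A/\eps^3$, $\Lambda=32d^2J$ and $J\le\iota$, we obtain $\Ex[Z]\le\bar z$ with $\bar z=O(d^5\iota^3A/\eps^2)$.

To bound the maximum of $Z$, note that $w_j/w_{j-1}=\eps^2/w_j\le\eps^2/w$ by \eqref{eq:w}. Hence $\Gamma\le4\Lambda d\eps^2/w$. Together with $\Gamma_k\le4\Lambda\eta_k/w$, this gives
\[
Z\le z_{\max}:=1+\frac{8\Lambda dA}{\eps w}+\frac{192\,dJ\iota\Lambda^2A}{\eps w}=O\Big(\frac{d^5\iota^4A}{\eps^{2+\beta}}\Big).
\]

A trial that is not rejected lasts $H$ rounds or reaches the horizon. So there are at most $N=\lceil T/H\rceil\le2\eps^3T/A$ such trials. Lemmas \ref{lem:trials} and \ref{lem:reject} show that the total cost has mean $O(d^5\iota^3\eps T)$. They also show that, with probability at least $1-2e^{-\iota}\ge1-\delta/4$, the total cost is $O(d^5\iota^4\eps T+d^5\iota^5A/\eps^{2+\beta})$. Adding $7\eps T$ and the cost of the initialization completes the proof. \qed

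\subsection{Proof of Theorem \ref{thm:lower}}

\textbf{A Counter:}
Let $p:=\max\{0,d-2\}$, so that $\beta=1-2^{-p}$. If $p=0$, put $X:=1$. Otherwise put
\[
X:=\max\Big\{1,\ \min\Big\{\frac1{32\eps\log_2A},\ \Big(\frac A2\Big)^{1/\beta},\ \Big(\frac1{32\delta}\Big)^{1/\beta}\Big\}\Big\}.
\]
Let $b_j:=\lfloor X^{2^{-j}}\rfloor$ for $j\in[p]$, and let $m:=b_1\cdots b_p$, with $m=1$ if $p=0$. Write each $s\in\{0,\dots,m-1\}$ in mixed radix, with digits $v_j(s)\in\{0,\dots,b_j-1\}$ and with $v_1$ the most significant. For $s<m-1$, the first digit in which $s+1$ differs from $s$ increases by one. If this is digit $j$, put $L_s:=1/b_j$.

\begin{lemma}\label{lem:counter}
We have
\[
\frac{M(\eps)}{384\log_2A}\le m\le\min\Big\{\frac A2,\frac1{32\delta}\Big\}\qquad\text{and}\qquad\sum_{s=0}^{m-2}\frac1{L_s}\le\frac1{32\eps}.
\]
\end{lemma}

\begin{proof}
If $p=0$, then $m=M(\eps)=1$ and the claims are clear. Let $p\ge1$ and $u_j:=X^{2^{-j}}$. Then $m\le\prod_ju_j=X^\beta$, which gives the upper bound on $m$.

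The numbers $u_j$ that are below 2 have product less than 4. The others, read backwards, are at least $2,4,16,\dots$. Rounding them down multiplies their product by at least $(1-\frac12)(1-\frac14)(1-\frac1{16})\cdots\ge\frac13$. So $m\ge X^\beta/12$. The lower bound on $m$ follows because $X^\beta\ge M(\eps)/(32\log_2A)$.

The sum is empty if $m=1$. Otherwise $X>1$, and so $X\le1/(32\eps\log_2A)$. Digit $j$ is the first to change for exactly $b_1\cdots b_{j-1}(b_j-1)$ values of $s$. Their contribution to the sum is zero if $b_j=1$, and is at most $u_1\cdots u_{j-1}u_j^2=X$ in any case. At most $\log_2m\le\log_2A$ digits have $b_j\ge2$.
\end{proof}

\textbf{The Base Instance:}
Partition the arms into tiers $0,\dots,m-1$, each with at least $\lfloor A/m\rfloor\ge2$ arms. Tier $s$ consists of one \emph{leader} and a set $\cB_s$ of \emph{decoys}. Let $B:=\min_s|\cB_s|$. Then $B\ge\max\{1,A/(3m)\}$. Put
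\[
\lambda:=\log(8m),\qquad\gamma:=\min\Big\{\frac1m,\sqrt{\frac{B}{R\lambda}}\Big\},\qquad L_{m-1}:=m\gamma.
\]
We use $p+2$ objectives from $\cU$. If $p\ge1$, these are the elements of $\cU\setminus\{1\}$. If $p=0$, they are any two elements of $\cU$. In these objectives, taken in order of priority, an arm of tier $s$ has the expected rewards
\[
\Big((m-1-s)\gamma,\ \frac{v_1(s)}{b_1},\ \dots,\ \frac{v_p(s)}{b_p},\ \In\{\text{the arm is a leader}\}\Big).
\]
We call the first of them the \emph{position}. All other expected rewards equal 1, and the noise is standard Gaussian. Let $\Pr_0$ be the law of the history in this instance. For a decoy $a$, let $\Pr_a$ be the law when the position of $a$ is raised by $\gamma$. Let $N_s$ and $N'_s$ count the selections from tier $s$ and from $\cB_s$, respectively, during the $T$ rounds. Tier indices are taken modulo $m$.

\begin{lemma}\label{lem:test}
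For every $s$, we have $\Pr_0(N'_s>R)\le\delta$. For every $s$ and every $a\in\cB_{s+1}$, we have
\[
\Pr_a(L_sN_s>R)\le\delta\qquad\text{and}\qquad\Ex_a[\min\{L_sN_s,R\}]\le\eps T.
\]
\end{lemma}

\begin{proof}
To \emph{favor} a set of arms is to lower the expected reward of every other arm in objective 1 by $\zeta\in(0,1)$. If $m=1$, the sets favored below contain all arms and nothing changes. If $m\ge2$, objective 1 is identically 1 beforehand, so afterwards the optimal arm lies in the favored set. All these instances have expected rewards in $[0,1]$ and satisfy $\mu_*^i=1$ for $i\notin\cU$. The policy therefore receives the same prior information in all of them. Favoring changes the law of the history by a Kullback--Leibler divergence of at most $T\zeta^2/2$. By Pinsker's inequality, the expectation of any bounded function of the counts converges to its unperturbed value as $\zeta\to0$.

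In the base instance, favor tier $s$. Its leader is then optimal and its decoys have loss 1, so $\Reg(T)\ge N'_s$. The assumption on the policy and the limit $\zeta\to0$ give the first claim.

Next, raise the position of $a\in\cB_{s+1}$, and favor tier $s$ together with $a$. If $s<m-1$, arm $a$ ties with tier $s$ in position and beats it by $L_s$ in the first digit in which they differ. If $s=m-1$, arm $a$ beats the other favored arms in position by $m\gamma=L_s$. So $a$ is optimal, and every arm of tier $s$ other than $a$ has loss $L_s$. If $m\ge2$, then $a$ is not in tier $s$, and $\Reg(T)\ge L_sN_s$. The remaining claims follow by letting $\zeta\to0$.

When $m=1$, arm $a$ belongs to the only tier. \emph{In this case we let $N_0$ count the selections of the leader only}, both in the statement of the lemma and below. Then $\Reg(T)\ge L_0N_0$ holds again.
\end{proof}

With this convention, $\sum_sN_s=T$ if $m\ge2$, and $N_0+N'_0=T$ if $m=1$. In the latter case $\Reg(T)=N'_0$ in the base instance, so
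\begin{equation}\label{eq:m1}
\Ex_0[N'_0\,\In\{N'_0\le R\}]\le\eps T\qquad\text{if }m=1.
\end{equation}

\textbf{Change of Measure:}
For each round in which an arm of $\cB_s$ is selected, subtract $(m-1-s)\gamma$ from the observed position reward. Let $\Sigma_s$ be the sum of these differences. For every real $u$, the variable $\exp(-u\Sigma_s-u^2N'_s/2)$ has mean 1 under $\Pr_0$. Markov's inequality with $u=\sqrt{2\lambda/R}$ gives
\[
\Pr_0\big(N'_s\le R,\ \Sigma_s<-\sqrt{2R\lambda}\big)\le e^{-\lambda}=\frac1{8m}.
\]
Let $E$ be the event that $N'_s\le R$ and $\Sigma_s\ge-\sqrt{2R\lambda}$ for all $s$. By Lemma \ref{lem:test}, $\Pr_0(E^c)\le m\delta+1/8$.

Let $\bar\Pr_s$ be the average of $\Pr_a$ over $a\in\cB_s$. The log-likelihood ratios $\log(\mathrm d\Pr_a/\mathrm d\Pr_0)$ for $a\in\cB_s$ sum to $\gamma\Sigma_s-\gamma^2N'_s/2$. By Jensen's inequality and the choice of $\gamma$, on $E$ we have
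\begin{equation}\label{eq:lr}
\frac{\mathrm d\bar\Pr_s}{\mathrm d\Pr_0}\ge\exp\Big(\frac{\gamma\Sigma_s-\gamma^2N'_s/2}{|\cB_s|}\Big)
\ge\exp\Big(-\frac{\sqrt{2B}+B/(2\lambda)}{|\cB_s|}\Big)\ge e^{-\sqrt2-1/4}\ge\frac18 .
\end{equation}
Combining \eqref{eq:lr} for the index $s+1$ with Lemma \ref{lem:test}, we get
\begin{equation}\label{eq:transfer}
\Pr_0(E,\ L_sN_s>R)\le8\delta\qquad\text{and}\qquad\Ex_0[\In\{E\}\min\{L_sN_s,R\}]\le8\eps T.
\end{equation}

\textbf{Counting the Rounds:}
Let $E'$ be the event that $E$ holds and $L_sN_s\le R$ for all $s$. By \eqref{eq:transfer} and Lemma \ref{lem:counter},
\[
\Pr_0(E')\ge\frac78-9m\delta\ge\frac{19}{32}\qquad\text{and}\qquad\Ex_0[\In\{E'\}N_s]\le\frac{8\eps T}{L_s}.
\]
We sum over $s$, adding \eqref{eq:m1} if $m=1$, and use Lemma \ref{lem:counter} again:
\[
\frac{19}{32}\,T\le\Ex_0[\In\{E'\}\,T]\le\eps T+8\eps T\sum_{s=0}^{m-1}\frac1{L_s}\le\frac T{32}+\frac T4+\frac{8\eps T}{m\gamma}.
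\]
It follows that $m\gamma\le32\eps<1$. Hence $\gamma\ne1/m$, and so $\gamma^2=B/(R\lambda)$. Therefore
\[
R=\frac{B}{\lambda\gamma^2}\ge\frac{Bm^2}{1024\,\lambda\eps^2}\ge\frac{Am}{3072\,\eps^2\log(4A)}.
\]
The theorem follows from the lower bound on $m$ in Lemma \ref{lem:counter} and from $\log(4A)\le3\log A$. \qed

\subsection{Proofs of Corollaries \ref{cor:frontier} and \ref{cor:minimax}}

\begin{proof}[Proof of Corollary \ref{cor:frontier}]
If $M(\eps)=\min\{A,1/\delta\}$, use RT-LEX with $H=T$. Otherwise $M(\eps)=\eps^{-\beta}$. If in addition $d\le2+\log_2\log_2T$, use ST-LEX. In the remaining case, $2^{2-d}<1/\log_2T$ and $\eps\ge1/T$, so
\[
\eps^{-\beta}=\eps^{-1}\eps^{2^{2-d}}\ge\eps^{-1}T^{-1/\log_2T}=\frac1{2\eps}.
\]
We then use RT-LEX with $H=\lceil A/\eps^3\rceil$. In each case, Theorem \ref{thm:rt} or Theorem \ref{thm:st} gives the upper bound. The lower bound is Theorem \ref{thm:lower}, applied to any $R>\Tail_\delta(\pi)$.
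\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:minimax}]
Let
\[
\eps_*:=\min\big\{(A^2/T)^{1/3},\ (A/(\delta T))^{1/3},\ (A/T)^{1/(3+\beta)}\big\}.
\]
Then $\eps_*\in[(A/T)^{1/3},1]$, and the claimed rate is $\eps_*T$. The function $\eps\mapsto\eps^3T/(AM(\eps))$ is the maximum of three increasing functions, which take the value 1 at the three listed points. Hence $\eps_*^3T=AM(\eps_*)$. Corollary \ref{cor:frontier} with $\eps=\eps_*$ gives the upper bound.

For the lower bound, take any policy $\pi$ and any $R>\Tail_\delta(\pi)$, and put $\eps:=R/T$. If $\eps\ge\min\{\eps_*,1/32\}$, then $R\ge\eps_*T/32$. Otherwise Theorem \ref{thm:lower} applies, since $\min\{\Reg(T),R\}\le\eps T$ always holds. As $M$ is nonincreasing,
\[
\eps^3T\ge\frac{cAM(\eps)}{\log^2A}\ge\frac{cAM(\eps_*)}{\log^2A}=\frac{c\,\eps_*^3T}{\log^2A}.
\]
Thus $R=\Omega(\eps_*T/\log^{2/3}A)$.

The upper bound on the mean is Theorem \ref{thm:rt} with $\eps=(A/T)^{1/3}$. Conversely, suppose $\Mean(\pi)\le\eps T$ with $0<\eps<1/32$. By Markov's inequality, Theorem \ref{thm:lower} applies with $R=32\eps T$ and $\delta=1/32$. Since $M(\eps)\ge1$, it gives $\eps^3\ge cA/(32T\log^2A)$.
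\end{proof}

\end{document}
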